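# The Complexity of Approximating the Rank-Constrained Max-Cut Relaxation on Exact Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is exact if the standard semidefinite programming (SDP) relaxation of Max-Cut has an optimum of rank one. Bhardwaj showed that recognizing exactness is NP-complete for unweighted graphs. We determine, up to factors $N^\varepsilon$, how far from exact the negative instances of such a theorem can be at each rank.

On every graph with $N$ vertices, restricting the relaxation to rank $r$ loses at most a fraction $1/r$ of its value, and loses nothing once $r\ge\sqrt{2N}$. For every fixed $\varepsilon>0$, we prove that it is NP-hard to distinguish exact graphs from graphs that lose at least a fraction $N^{-\varepsilon}/r$ at every rank $r\le N^{1/2-\varepsilon}$ simultaneously. This holds for connected simple unweighted graphs given with a rational optimal primal–dual pair. The reduction is deterministic and does not use the PCP theorem.

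## 1. Introduction

The Maximum Cut problem asks for a bipartition of a graph that separates as many edges as possible. Let $G=(V,E)$ be a simple unweighted graph on $N$ vertices. For an integer $r\ge1$, its *rank-$r$ relaxation* is

$$
\operatorname{SDP}^{(r)}(G)=\max\Big\{\tfrac12\sum_{uv\in E}(1-X_{uv}):\ X\succeq0,\ X_{uu}=1,\ \operatorname{rank}X\le r\Big\}.
$$

The feasible matrices are the Gram matrices of unit vectors in $\mathbb R^r$. The case $r=1$ gives the maximum cut value $\operatorname{MC}(G)$. The case $r=N$ gives the Goemans–Williamson value $\operatorname{SDP}(G)$ [15]. The graph is *exact* if these two values agree, in which case all the intermediate values agree as well.

Two known bounds hold for every graph:

$$
\operatorname{SDP}^{(r)}(G)\ge\Big(1-\frac1r\Big)\operatorname{SDP}(G),\qquad
\operatorname{SDP}^{(r)}(G)=\operatorname{SDP}(G)\quad\text{if }r\ge\sqrt{2N}. \tag{1}
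$$

We ask whether a polynomial-time algorithm can do substantially better when the graph is promised to be exact.

### 1.1. Previous work

Delorme and Poljak [13] proved that recognizing exactness is NP-complete for weighted graphs. Bhardwaj [3] proved the same for connected simple unweighted graphs. He also showed that supplying an optimal primal–dual pair does not remove the hardness. His reduction separates exact graphs from graphs with an additive loss of at least one at rank one, and gives no bound at higher ranks.

The first bound in (1) follows from the randomized rounding of Briët, de Oliveira Filho and Vallentin [9]. Its ratio is $(\mathbb E\|g\|)^2/r\ge1-1/r$, where $g$ is a standard Gaussian vector in $\mathbb R^r$. The second bound is due to Barvinok [2] and Pataki [19]. Bhardwaj and Narayanan [5] study the *optimal rank* of a graph, the least rank of an SDP optimum, and construct unweighted graphs attaining the Barvinok–Pataki bound. Bhardwaj, Chen and Narayanan [4] study the higher-rank optima of exact graphs.

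Rank-constrained relaxations underlie the method of Burer and Monteiro [10]. Every local maximum at rank $r\ge2$ attains a fraction $1-1/(r-1)$ of the SDP value [18]. For generic objectives, local maxima are optimal above the Barvinok–Pataki threshold [8]. Waldspurger and Waters [22] show that this threshold is essentially sharp for the method, even when a rank-one optimum exists. Such landscape results leave other algorithms unrestricted.

For constant $r$, the ratio of [9] is optimal for general positive semidefinite objectives under the Unique Games Conjecture. Piddock [20] proves APX-hardness of rank-$r$ Max-Cut, again for constant $r$. Hardness at constant rank is also known for positive semidefinite matrix completion [11, 14]. Guruswami, Ren and Tang [16] treat a rank-one promise problem over finite fields. None of these results covers Max-Cut at ranks that grow polynomially with $N$.

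### 1.2. Contributions

Our main result shows that it is NP-hard to distinguish exact graphs from graphs that are nearly extremal for both bounds in (1).

**Theorem 1.** *Fix $0<\varepsilon<1/2$. There is a deterministic polynomial-time algorithm that maps a 3-CNF formula $\Phi$ to a connected simple unweighted graph $G=(V,E)$ on $N$ vertices, together with a rational optimal primal–dual pair for its SDP, such that:*

*(a) if $\Phi$ is satisfiable, then $G$ is exact;*

*(b) if $\Phi$ is unsatisfiable, then for every integer $1\le r\le N^{1/2-\varepsilon}$,*

$$
\operatorname{SDP}(G)-\operatorname{SDP}^{(r)}(G)\ \ge\ \frac{N^{-\varepsilon}}{r}\,|E|\ \ge\ \frac{N^{-\varepsilon}}{r}\operatorname{SDP}(G).
$$

By (1), neither the loss nor the range of ranks can be increased by more than a factor $O(N^\varepsilon)$.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $0<\varepsilon<1/2$ and $0<a<1/2$. The following hold for connected simple unweighted graphs supplied with a rational optimal primal–dual pair.*

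*(a) The optimal rank cannot be approximated within a factor $N^{1/2-\varepsilon}$ in polynomial time.*

*(b) Let $r=\lfloor N^a\rfloor$. No polynomial-time algorithm finds, on every exact graph, a feasible rational matrix of rank at most $r$ and value at least $(1-r^{-1-\varepsilon})\operatorname{SDP}(G)$.*

The proof has a combinatorial part and a geometric part. We first record linear hashes of a Boolean assignment on all dyadic intervals of its variables. We show that nearly consistent distributions on small groups of these hashes must have very large support unless $\Phi$ is satisfiable. The aim resembles that of the combinatorial gap theorem of Barto and Kozik [1], which concerns lists of constant size. Here the support must be almost as large as the whole domain, and we obtain this from the expanders of Guruswami, Umans and Vadhan [17].

We then assign a unit vector to every Fourier character of each group of hashes, and impose a vector form of the linearity test [6]. The eigenvalues of the resulting Gram matrices become the local distributions, so rank bounds support. The Fourier basis keeps the error small enough to give the rate $1/r$. Finally, we realize all equations by edge-disjoint cliques, using the sum-of-squares mechanism of [3].

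Section 2 converts vector equations into graphs with known optima. Section 3 proves the support bound. Section 4 proves Theorem 1 and Corollary 2. Section 5 treats Max-DiCut and Max-Bisection, and Section 6 lists the remaining questions.

## 2. Optimality Certificates

A *signed system* is a finite list of equations

$$
\epsilon_1w_{u_1}+\dots+\epsilon_\ell w_{u_\ell}=0,\qquad \epsilon_i\in\{-1,1\},
$$

whose unknowns are unit vectors. Terms and equations may be repeated. The number $\ell\ge2$ is the *length* of the equation. Under a given assignment, the left-hand side is its *residual*. We write $\mathcal R$ for the sum of the squared norms of all residuals, counted with repetition.

**Lemma 3.** *Consider a signed system with equations of length at most $L$ that has a solution in unit vectors. Suppose that every unknown occurs in some equation, and that one unknown occurs in all of them. One can construct in polynomial time a connected simple unweighted graph $G$, containing the unknowns as vertices, with the following properties.*

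*(a) Each equation contributes at least one new vertex and at most $2L^2$ edges.*

*(b) A rational solution yields a rational optimal primal–dual pair in polynomial time. If there is a solution in $\{-1,1\}$, then $G$ is exact.*

*(c) Every unit-vector assignment on $G$ of value $\operatorname{SDP}(G)-\gamma$ restricts to an assignment of the unknowns with $\mathcal R\le12L\gamma$.*

*Proof.* For each equation, create a clique on $\ell$ new vertices, called *ports*. Join port $i$ to $u_i$ by an edge if $\epsilon_i=-1$. If $\epsilon_i=1$, join them by a path of length two with a new middle vertex. The graph is simple and connected, and (a) holds.

Regard each connecting edge as a $K_2$. The edge set is then partitioned into cliques $C$, and an assignment has value

$$
\frac14\sum_C|C|^2-\frac14\sum_C\Big\|\sum_{u\in C}w_u\Big\|^2. \tag{2}
$$

Given a solution of the system, alternate signs along the connecting paths. Port $i$ receives $\epsilon_iw_{u_i}$, so every clique sum vanishes. Hence $\operatorname{SDP}(G)=\frac14\sum_C|C|^2$, and a solution in signs gives a cut of this value.

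For the dual, let $L_G$ be the Laplacian and put $y_u=\sum_{C\ni u}|C|$. Then $\operatorname{Diag}(y)-L_G=\sum_C\mathbf 1_C\mathbf 1_C^\top\succeq0$ and $\frac14\sum_uy_u=\operatorname{SDP}(G)$. This proves (b).

For an arbitrary assignment, telescope along the connecting paths. This writes each residual as a signed sum of at most $2\ell+1\le3L$ clique sums. Different equations use different cliques. By (2), the squared norms of all clique sums add up to $4\gamma$, so Cauchy–Schwarz gives (c). ∎

## 3. The Base Combinatorial Problem

Fix an integer $t\ge4$, to be chosen in terms of $\varepsilon$. After adding unused variables, we may assume that $\Phi$ has $n$ variables and at most $n$ clauses, where $n\ge\max\{32,4t\}$ is a power of two. Set

$$
q=n^{t+2},\qquad D=q^t,\qquad Q=n^{4t^2},\qquad \rho=n^{t^2-1},\qquad \eta=n^{-5}.
$$

The constant implicit in $n^{O(t^2)}$ is always absolute. In particular, it does not depend on $t$.

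### 3.1. Three families of linear maps

We use the following expansion theorem.

**Theorem 4** ([17, Theorem 3.3]). *Let $\Pi$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $h,m$ be positive integers. For a polynomial $f$ over $\mathbb F_q$ of degree less than $n$, put $f_j=f^{h^j}\bmod\Pi$. If $U$ is a set of at most $h^m$ such polynomials, then*

$$
\big|\{(b,f_0(b),\dots,f_{m-1}(b)):f\in U,\ b\in\mathbb F_q\}\big|\ge\big(q-(n-1)(h-1)m\big)|U|.
$$

For $x\in\mathbb F_2^n$, let $f_x(T)=\sum_ix_iT^{i-1}$. Let $\mathcal L$ be the indexed family of the following maps on $\mathbb F_2^n$.

- For each clause $C$, the *clause map* $\kappa_C$ restricts $x$ to the variables of $C$.
- For each $a\in\mathbb F_Q$, the *separating map* is $\psi_a(x)=f_x(a)$.
- For each $b\in\mathbb F_q$, the *expander map* is $g_b(x)=(f_0(b),\dots,f_{t-1}(b))\in\mathbb F_q^t$. Here $f=f_x$, and we take $h=n^t$ and $m=t$ in Theorem 4.

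All these maps are $\mathbb F_2$-linear. For $g_b$ this holds because $h$ is a power of two, as observed by Cheraghchi [12]. The fields and $\Pi$ can be constructed in deterministic polynomial time [21]. Each codomain has between $2$ and $Q$ elements, and that of an expander map has $D$ elements.

**Lemma 5.** *(a) If $U\subseteq\mathbb F_2^n$ and $|U|\le16\rho^2$, then some separating map is injective on $U$.*

*(b) For each $b\in\mathbb F_q$, let $\Lambda_b\subseteq\mathbb F_q^t$ have at most $\rho$ elements. Then at most $4\rho$ vectors $x$ satisfy $g_b(x)\in\Lambda_b$ for at least $q/2$ values of $b$.*

*Proof.* Two distinct vectors collide under fewer than $n$ separating maps. There are at most $128\rho^4$ pairs in $U$, and $128n\rho^4<Q$. This proves (a).

For (b), suppose that $U$ consists of $4\rho+1$ such vectors. We have $|U|\le n^{t^2}=h^m$ and $(n-1)(h-1)m\le q/4$. Theorem 4 therefore gives at least $3q|U|/4$ distinct pairs $(b,g_b(x))$ with $x\in U$. At most $q\rho$ of these have $g_b(x)\in\Lambda_b$, and at most $q|U|/2$ do not. Thus $|U|\le4\rho$, a contradiction. ∎

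### 3.2. Registers and rules

Repeatedly halving $[n]$ produces $2n-1$ dyadic intervals. For each such interval $I$ and each $\varphi\in\mathcal L$, introduce a *register* $Y_{\varphi,I}$ with values in the codomain of $\varphi$. The $K=q(2n-1)$ registers $Y_{g_b,I}$ are the *expander registers*. We impose three kinds of rules.

1. If $I$ has halves $I'$ and $I''$, then $Y_{\varphi,I}=Y_{\varphi,I'}+Y_{\varphi,I''}$.
2. If $I=\{i\}$, then $(Y_{\varphi,I},Y_{\varphi',I})\in\{(0,0),(\varphi(e_i),\varphi'(e_i))\}$ for all $\varphi,\varphi'\in\mathcal L$, possibly equal.
3. For each clause $C$, the value of $Y_{\kappa_C,[n]}$ satisfies $C$.

If $x$ satisfies $\Phi$, then all rules hold for $Y_{\varphi,I}=\varphi(\sum_{i\in I}x_ie_i)$.

For a set $S$ of registers, let $\Sigma_S$ be the $\mathbb F_2$-vector space of their joint values. An element of $\Sigma_S$ is *admissible* if it obeys every rule whose registers all lie in $S$. A *forbidden pattern* is a pair $(R,\beta)$, where $R$ is the register set of a rule and $\beta\in\Sigma_R$ violates that rule. Let $B$ be the number of forbidden patterns. Both $B$ and the number of registers are $n^{O(t^2)}$.

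### 3.3. One expander register is spread out

A *local family* $p$ consists of nonnegative measures $p_S$ on $\Sigma_S$, one for each set $S$ of at most six registers, with $p_\varnothing=1$. Its *defect* is

$$
\delta(p)=\sum_{S\subseteq S',\,|S'|\le6}\big\|p_S-p_{S'}|_S\big\|_1+\sum_{|S|\le6}p_S(\text{inadmissible}),
$$

where $p_{S'}|_S$ denotes the marginal. Let $P=n^{O(t^2)}$ be the number of terms in this expression. A value $\beta$ of a register $Y$ is *light* if $p_{\{Y\}}(\beta)\le2/\rho$.

**Lemma 6.** *If $\Phi$ is unsatisfiable and $\delta(p)\le\eta$, then the light values of some expander register have total measure greater than $\eta$.*

*Proof.* We use two consequences of $\delta(p)\le\eta$ throughout. Passing between $S$ and a superset changes the measure of an event about $S$ by at most $\eta$. On every $S$, the inadmissible values have measure at most $\eta$.

Suppose that the conclusion fails. Let $\Lambda_{b,I}$ be the set of values of $Y_{g_b,I}$ that are not light. Its complement has measure at most $\eta$. The total measure is at most $2$, so $|\Lambda_{b,I}|\le\rho$. Define

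$$
\mathcal C_I=\{x\text{ supported on }I:\ g_b(x)\in\Lambda_{b,I}\text{ for at least }q/2\text{ values of }b\}.
$$

Lemma 5(b) gives $|\mathcal C_I|\le4\rho$.

A set $U$ of vectors supported on $I$ *explains* the values of $(Y_{\varphi,I},Y_{\varphi',I})$ if they equal $(\varphi(x),\varphi'(x))$ for some $x\in U$. Let $e(I,U)$ be the maximum, over $\varphi,\varphi'\in\mathcal L$, of the measure of the unexplained values of this pair.

*Pruning.* We claim that

$$
|U|\le16\rho^2\quad\Longrightarrow\quad e(I,\mathcal C_I)\le4e(I,U)+10\eta. \tag{3}
$$

Write $e=e(I,U)$. Choose a separating map $\psi$ that is injective on $U$, and put $Z=Y_{\psi,I}$. For $W\subseteq U$, let $\omega(W)=p_{\{Z\}}(\psi(W))$.

Let $U_b=\{x\in U:g_b(x)\notin\Lambda_{b,I}\}$. If $Z\in\psi(U_b)$ and $U$ explains $(Z,Y_{g_b,I})$, then $Y_{g_b,I}\notin\Lambda_{b,I}$. Passing from $Z$ to this pair, and then to $Y_{g_b,I}$, gives $\omega(U_b)\le e+3\eta$. Every element of $U\setminus\mathcal C_I$ lies in more than half of the sets $U_b$. Averaging over $b$ yields

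$$
\omega(U\setminus\mathcal C_I)\le2e+6\eta.
$$

Now consider the measure on $\{Z,Y_{\varphi,I},Y_{\varphi',I}\}$. Each of the two pairs containing $Z$ is unexplained by $U$ with measure at most $e+\eta$. The event $Z\in\psi(U\setminus\mathcal C_I)$ has measure at most $2e+7\eta$. Outside these three events, injectivity of $\psi$ shows that a single $x\in\mathcal C_I$ explains both pairs. Passing back to $\{Y_{\varphi,I},Y_{\varphi',I}\}$ costs a further $\eta$. This proves (3).

*Merging.* For $I=\{i\}$, Rule 2 gives $e(I,\{0,e_i\})\le\eta$. Hence $e(I,\mathcal C_I)\le14\eta$.

If $I$ has halves $I',I''$, take $U=\mathcal C_{I'}+\mathcal C_{I''}$, which has at most $16\rho^2$ elements. Consider the at most six registers belonging to $\varphi,\varphi'$ and $I,I',I''$. Suppose their values are admissible and the pairs on both halves are explained. Then Rule 1 and linearity show that $U$ explains the pair on $I$. Therefore

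$$
e(I,U)\le e(I',\mathcal C_{I'})+e(I'',\mathcal C_{I''})+4\eta.
$$

Let $\theta_j$ be the largest value of $e(I,\mathcal C_I)$ over intervals of length $2^j$. By (3), $\theta_{j+1}\le8\theta_j+26\eta$. Induction gives $\theta_j+4\eta\le18\cdot8^j\eta$. Thus $\theta=e([n],\mathcal C_{[n]})$ satisfies $\theta+4\eta\le18n^3\eta$.

*Checking the clauses.* Choose $\psi$ injective on $\mathcal C_{[n]}$, and define $Z$ and $\omega$ for this set as above. Taking $\varphi=\varphi'=\psi$ gives $\omega(\mathcal C_{[n]})\ge1-\eta-\theta$.

Let $W_C$ be the set of vectors in $\mathcal C_{[n]}$ that violate $C$. If $Z\in\psi(W_C)$, then the pair $(Z,Y_{\kappa_C,[n]})$ is unexplained or violates Rule 3. Hence $\omega(W_C)\le\theta+2\eta$. Since $\Phi$ is unsatisfiable, the sets $W_C$ cover $\mathcal C_{[n]}$. It follows that

$$
1\le(n+1)(\theta+2\eta)\le\frac{18(n+1)}{n^2}<1,
$$

a contradiction. ∎

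### 3.4. Several expander registers have large joint support

An *$\ell$-scope* is the union of a set of at most $\ell$ expander registers and a set of at most six arbitrary registers. There are $n^{O(t^2)}$ $t$-scopes. Every $\ell$-scope $J$ satisfies

$$
|\Sigma_J|\le M_\ell:=D^\ell Q^6.
$$

Put

$$
\tau=\frac{\eta}{2K},\qquad \zeta=\frac{\eta\tau^t}{2P},\qquad H=n^{t^2-t-10}.
$$

Since $K\le2n^{t+3}$, we have $\tau\rho/2\ge H$ and $1/\zeta=n^{O(t^2)}$.

**Proposition 7.** *Let $\Phi$ be unsatisfiable and let $1\le\ell\le t$. Suppose that every $\ell$-scope $J$ carries a probability distribution $\pi_J$ on $\Sigma_J$, and that*

$$
\big\|\pi_J-\pi_{J'}|_J\big\|_1\le\zeta\quad(J\subseteq J'),\qquad \pi_J(\mathrm{inadmissible})\le\zeta.
$$

*Then some $\pi_J$ has at least $H^\ell$ points in its support.*

*Proof.* For $j=0,\dots,\ell$, we construct a set $J_j$ of at most $j$ expander registers and a set $A_j\subseteq\Sigma_{J_j}$ such that

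$$
\pi_{J_j}(A_j)\ge\tau^j,\qquad 0<\pi_{J_j}(\alpha)\le(2/\rho)^j\quad(\alpha\in A_j). \tag{4}
$$

The case $j=\ell$ gives $|A_\ell|\ge(\tau\rho/2)^\ell\ge H^\ell$, as required.

Start with $J_0=\varnothing$ and its unique assignment. Suppose that $j<\ell$ and that $J=J_j$ has been constructed. For each $\alpha$ in the support of $\pi_J$, define a local family by

$$
p^\alpha_S(\beta)=\frac{\pi_{J\cup S}(\text{the values on }J\text{ are }\alpha\text{ and those on }S\text{ are }\beta)}{\pi_J(\alpha)}.
$$

Each of the $P$ terms of $\delta(p^\alpha)$ has $\pi_J$-average at most $\zeta$. By Markov's inequality, the values $\alpha$ with $\delta(p^\alpha)>\eta$ have probability at most $P\zeta/\eta\le\tau^j/2$.

Lemma 6 assigns an expander register to each remaining $\alpha\in A_j$. Some register $Y$ is assigned to a subset $A'\subseteq A_j$ of probability at least $\tau^j/(2K)$. Set $J_{j+1}=J\cup\{Y\}$. Let $A_{j+1}$ consist of the assignments $(\alpha,\beta)$ of positive probability such that $\alpha\in A'$ and $\beta$ is a light value of $Y$ for $p^\alpha$.

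Each such assignment has probability $\pi_J(\alpha)p^\alpha_{\{Y\}}(\beta)\le(2/\rho)^{j+1}$. Their total probability is at least $\eta\tau^j/(2K)=\tau^{j+1}$. This proves (4) for $j+1$. ∎

## 4. Hardness for Connected Simple Unweighted Graphs

### 4.1. The construction

Write $M=M_t=n^{t^3+26t^2}$. Fix a binary basis for the values of each register. For $\lambda,\alpha\in\Sigma_J$, let $\chi_\lambda(\alpha)=(-1)^{\lambda\cdot\alpha}$. Extend each index $\lambda$ by zeros outside $J$.

Introduce one unknown $w_\lambda$ for every $\lambda$ supported on a $t$-scope. This unknown is shared by all scopes containing the support of $\lambda$. In particular, $w_0$ is shared by all scopes. The signed system has three kinds of equations. Integer coefficients stand for repeated terms.

*Product equations.* For each $t$-scope $J$ and each ordered pair $\lambda,\mu\in\Sigma_J$, introduce unknowns $u,u'$. Include $(M/|\Sigma_J|)^2$ copies of each of

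$$
\begin{aligned}
w_\lambda+w_\mu+w_0-w_{\lambda+\mu}-2u&=0,\\
w_\lambda+w_\mu-w_0+w_{\lambda+\mu}-2u'&=0.
\end{aligned} \tag{5}
$$

The multiplicity is an integer because $M$ and $|\Sigma_J|$ are powers of two. Every scope contributes exactly $2M^2$ equations.

*Pattern equations.* For each forbidden pattern $(R,\beta)$, introduce an unknown $s$. Include $M^2$ copies of

$$
\sum_{\mu\in\Sigma_R}\chi_\mu(\beta)w_\mu-\frac{|\Sigma_R|}{2}(w_0-s)=0. \tag{6}
$$

*Simplex equations.* For each forbidden pattern, with the same unknown $s$, introduce unknowns $z_i$ for $i\in[M]$ and $z_{ij}$ for ordered pairs $i\ne j$. Include

$$
2z_i-2z_j+2z_{ij}-w_0-s=0\qquad(i\ne j). \tag{7}
$$

These last equations allow a forbidden pattern to occur, but only at the cost of a large dimension.

Every equation contains $w_0$ and has length at most $L=2Q^3$. Let $G$ be the graph that Lemma 3 associates with this system; solvability is verified in the next subsection. The construction takes polynomial time for fixed $t$, and

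$$
M^2\le N\le|E|+1\le n^{O(t^2)}M^2. \tag{8}
$$

### 4.2. The continuous optimum

The system has a rational solution for every $\Phi$. Assign one rational unit vector $v$ to all $w_\lambda$, $u$ and $u'$. This satisfies (5).

For a forbidden pattern with $\beta\ne0$, put $s=z_i=z_{ij}=v$. The character sum in (6) vanishes, so (6) and (7) hold.

For a forbidden pattern with $\beta=0$, put $s=-v$, which satisfies (6). Take distinct standard basis vectors $a_0,a_0',\dots,a_M,a_M'$ and set

$$
z_i=\tfrac12(a_0+a_0'+a_i+a_i'),\qquad z_{ij}=z_j-z_i.
$$

These are unit vectors satisfying (7). Lemma 3(b) now provides the rational optimal primal–dual pair.

### 4.3. Combinatorial exactness

Suppose that $\Phi$ is satisfiable, and let $\alpha$ be an assignment of all registers that obeys every rule. Put $w_\lambda=\chi_\lambda(\alpha)$.

In each equation of (5), the first four signed terms have product $-1$. Their sum is therefore $\pm2$, and we can choose $u,u'\in\{-1,1\}$. No forbidden pattern occurs in $\alpha$, so the character sum in (6) vanishes. Setting $s=z_i=z_{ij}=1$ satisfies (6) and (7). By Lemma 3(b), $G$ is exact. This proves Theorem 1(a).

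### 4.4. The loss at rank $r$

Let $1\le r<H^t$. Fix an assignment of unit vectors in $\mathbb R^r$ to the vertices of $G$, with value $\operatorname{SDP}(G)-\gamma$. Define $\xi\ge0$ by $\mathcal R=M^2\xi^2$. Lemma 3(c) gives

$$
\gamma\ge\frac{M^2\xi^2}{12L}. \tag{9}
$$

Put $m_\lambda=\langle w_\lambda,w_0\rangle$. For each $t$-scope $J$, define a signed measure on $\Sigma_J$ by

$$
\nu_J(\alpha)=\frac1{|\Sigma_J|}\sum_{\lambda\in\Sigma_J}m_\lambda\chi_\lambda(\alpha).
$$

Orthogonality of characters gives $\nu_{J'}|_J=\nu_J$ whenever $J\subseteq J'$. We show that these measures are close to distributions of small support, and that they give little weight to forbidden patterns.

**Lemma 8.** *For every $t$-scope $J$, there is a probability distribution $\pi_J$ with at most $r$ points in its support such that $\|\pi_J-\nu_J\|_1\le3\xi\sqrt{|\Sigma_J|}$.*

*Proof.* Fix $\lambda,\mu\in\Sigma_J$. Let $d,d'$ be the norms of the two residuals in (5), and let $v_\pm=w_\lambda+w_\mu\pm(w_0-w_{\lambda+\mu})$. The parallelogram identity gives

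$$
4\big(\langle w_\lambda,w_\mu\rangle-m_{\lambda+\mu}\big)=(\|v_+\|^2-4)+(\|v_-\|^2-4).
$$

Since $\big|\|v_+\|-2\big|\le d$ and $\|v_+\|\le4$, the first term on the right has absolute value at most $6d$. Likewise, the second has absolute value at most $6d'$. Hence

$$
\big(\langle w_\lambda,w_\mu\rangle-m_{\lambda+\mu}\big)^2\le\tfrac92(d^2+d'^2). \tag{10}
$$

Consider the symmetric matrices, indexed by $\Sigma_J$,

$$
\Gamma=\frac1{|\Sigma_J|}\big(\langle w_\lambda,w_\mu\rangle\big)_{\lambda,\mu},\qquad T=\frac1{|\Sigma_J|}\big(m_{\lambda+\mu}\big)_{\lambda,\mu}.
$$

Summing (10) and using the multiplicity of (5), we obtain $\|\Gamma-T\|_F^2\le\frac92\mathcal R/M^2\le9\xi^2$.

The vector $(\chi_\lambda(\alpha))_\lambda$ is an eigenvector of $T$ with eigenvalue $\nu_J(\alpha)$, and these vectors form a basis. The eigenvalues of $\Gamma$ are nonnegative and sum to one, and at most $r$ of them are nonzero. By the Hoffman–Wielandt inequality [7], they can be indexed as $\pi_J(\alpha)$ so that $\|\pi_J-\nu_J\|_2\le\|\Gamma-T\|_F\le3\xi$. Cauchy–Schwarz completes the proof. ∎

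**Lemma 9.** *Every forbidden pattern $(R,\beta)$ satisfies $|\nu_R(\beta)|\le5\xi\sqrt r$.*

*Proof.* Put $c=(w_0+s)/2$ and

$$
\sigma=1-\|c\|^2=\tfrac12(1-\langle s,w_0\rangle)\ge0.
$$

Equation (6) occurs $M^2$ times, so its residual has norm at most $\xi$. The inner product of this residual with $w_0$ is $|\Sigma_R|(\nu_R(\beta)-\sigma)$. Thus $|\nu_R(\beta)-\sigma|\le\xi$.

Let $d_{ij}$ be the norm of the residual in (7). The vector $c-z_i+z_j$ lies within $d_{ij}/2$ of the unit vector $z_{ij}$ and has norm at most $3$. Its squared norm therefore differs from $1$ by at most $2d_{ij}$. Averaging this statement for $(i,j)$ and $(j,i)$ gives

$$
\big|\|z_i-z_j\|^2-\sigma\big|\le d_{ij}+d_{ji}.
$$

Define the symmetric $M\times M$ matrix

$$
A_{ij}=\sigma-\|z_i-z_j\|^2=\sigma-2+2\langle z_i,z_j\rangle.
$$

It has rank at most $r+1$ and trace $\sigma M$, and $\|A\|_F^2\le\sigma^2M+4\mathcal R$. The inequality $(\operatorname{Tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ yields

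$$
\sigma^2M^2\le(r+1)(\sigma^2M+4M^2\xi^2).
$$

Since $r+1\le H^t\le M/2$, we obtain $\sigma^2\le8(r+1)\xi^2\le16r\xi^2$. Hence $|\nu_R(\beta)|\le\sigma+\xi\le5\xi\sqrt r$. ∎

*Proof of Theorem 1(b).* Let $\Phi$ be unsatisfiable. Choose $\ell\in\{1,\dots,t\}$ with $H^{\ell-1}\le r<H^\ell$. Since $D/H=n^{3t+10}$,

$$
r\le M_\ell\le r\cdot H\,(D/H)^tQ^6=r\cdot n^{O(t^2)}. \tag{11}
$$

Take the distributions of Lemma 8 on all $\ell$-scopes. The measures $\nu_J$ have consistent marginals, so

$$
\big\|\pi_J-\pi_{J'}|_J\big\|_1\le6\xi\sqrt{M_\ell}\qquad(J\subseteq J').
$$

Let $(R,\beta)$ be a forbidden pattern with $R\subseteq J$. By Lemmas 8 and 9, its probability under $\pi_J$ is at most $5\xi\sqrt r+3\xi\sqrt{M_\ell}$. Summing over patterns gives

$$
\pi_J(\text{inadmissible})\le8B\xi\sqrt{M_\ell}.
$$

Every $\pi_J$ has fewer than $H^\ell$ points in its support. Proposition 7 therefore forces $8B\xi\sqrt{M_\ell}>\zeta$. Together with (11), this gives $\xi^2\ge n^{-O(t^2)}/r$.

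Combining this with (8) and (9), we find an absolute constant $c_0$ such that $n^{2t^3}\le N\le n^{2t^3+c_0t^2}$ and

$$
\operatorname{SDP}(G)-\operatorname{SDP}^{(r)}(G)\ge n^{-c_0t^2}\,\frac{|E|}{r}\qquad\text{for all }1\le r<n^{t^3-t^2-10t}.
$$

Choose $t$, depending only on $\varepsilon$, so large that

$$
c_0t^2\le2\varepsilon t^3\qquad\text{and}\qquad\big(\tfrac12-\varepsilon\big)(2t^3+c_0t^2)<t^3-t^2-10t.
$$

Then $n^{-c_0t^2}\ge N^{-\varepsilon}$, and the range of ranks includes every $r\le N^{1/2-\varepsilon}$. Finally, $\operatorname{SDP}(G)\le|E|$. ∎

### 4.5. Hardness of finding low-rank solutions

Padding $\Phi$ with unused variables lets us assume that $N$ exceeds any fixed constant.

*Proof of Corollary 2.* In Theorem 1, the optimal rank is one if $\Phi$ is satisfiable and exceeds $N^{1/2-\varepsilon}$ otherwise. This proves (a).

For (b), apply Theorem 1 with a positive $\varepsilon'<\min\{a\varepsilon,\frac12-a\}$. For large $N$, we have $r\le N^{1/2-\varepsilon'}$ and $r^{-\varepsilon}<N^{-\varepsilon'}$. A matrix as in (b) therefore does not exist when $\Phi$ is unsatisfiable. When $\Phi$ is satisfiable, the supposed algorithm finds one. We could then decide satisfiability by running the algorithm for its polynomial time bound and checking the feasibility, rank and value of its output in rational arithmetic. ∎

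## 5. Extensions to Other Partitioning Problems

The reductions of [3] to Max-DiCut and Max-Bisection can be carried out without changing the dimension of the vectors.

The basic Max-DiCut SDP maximizes $\frac14\sum_{(i,j)}(1+X_{i0}-X_{j0}-X_{ij})$, summed over the arcs. Here $X$ is a Gram matrix of unit vectors with an additional index $0$. The basic Max-Bisection SDP adds the constraint $\mathbf 1^\top X\mathbf 1=0$ to the Max-Cut SDP.

**Corollary 10.** *Fix $0<\varepsilon<1/2$. For each of these two relaxations, it is NP-hard to distinguish, among connected unweighted instances on $N'$ vertices, exact instances from instances that lose at least a fraction $(N')^{-\varepsilon}/r$ of the SDP value at every rank $r\le(N')^{1/2-\varepsilon}$.*

*Proof.* Let $G$ be given by Theorem 1 with parameter $\varepsilon/2$.

For Max-DiCut, replace each edge by two opposite arcs. The terms involving index $0$ cancel, and its vector may be chosen arbitrarily in $\mathbb R^r$. The rank-$r$ optimum is thus $\operatorname{SDP}^{(r)}(G)$ for every $r$.

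For Max-Bisection, join two copies of $G$ by the matching between corresponding vertices. At rank $r$, each copy contributes at most $\operatorname{SDP}^{(r)}(G)$, and the matching contributes at most $N$. Assigning opposite optimal vectors to the two copies attains these bounds and satisfies the balance constraint. The rank-$r$ optimum is therefore $2\operatorname{SDP}^{(r)}(G)+N$.

In particular, exactness is preserved. The unrestricted optimum is at most $4|E|$, so the relative loss in the unsatisfiable case is at least $N^{-\varepsilon/2}/(2r)$. The claim follows with $N'=2N$ for large $N$. ∎

## 6. Summary and Conclusion

The hardness of recognizing Max-Cut SDP exactness extends to nearly the full range permitted by (1). A single negative instance can have a loss within a factor $N^\varepsilon$ of the largest possible at every rank up to $N^{1/2-\varepsilon}$. Unless $\mathrm P=\mathrm{NP}$, a promise of exactness therefore improves neither the exponent of the rate $1/r$ at polynomial ranks nor the exponent of the Barvinok–Pataki bound, even when an optimal primal–dual pair is supplied.

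The factors $N^\varepsilon$ leave two questions. Our bound does not give a constant relative loss at constant rank, and it would be interesting to obtain a loss $\Omega(1/r)$ throughout the range. It also remains open whether every exact graph admits a polynomial-time computable optimum of rank $o(\sqrt N)$.
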